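\documentclass[aps,prl,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\sech}{{\rm sech}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cG}{{\cal G}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Mean Field Reconstruction of Couplings Between Recorded Spins\\ When Almost All of a Kinetic Ising Network Is Hidden}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mean field methods recover the couplings of an asymmetric kinetic Ising network when every spin is recorded. When most spins are hidden, their common input leaves an error of the same order as the couplings, however long the recording. We show how to remove this error in the synchronously updated Sherrington-Kirkpatrick model with $N$ spins, independent Gaussian couplings of known variance $g^2/N$, and unknown bounded fields. Let $n$ randomly chosen spins be recorded, with $n\to\infty$ arbitrarily slowly. If the mean square field stays positive, an explicit formula in their two- and three-point correlations recovers almost all couplings among them, with vanishing relative error, from $R\gg N^2/n$ samples. In zero field, four-point correlations do so from $R\gg N^3/n^2$ samples. We prove this for repeated trials of fixed duration at every $g$, and for a single stationary run when $g\le1/3$. For repeated trials whose initial state is not recorded, and $n$ at most a small power of $N$, we also prove that no method succeeds with $R=O(N^2/n)$.
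\end{abstract}
\maketitle

{\bf Introduction.}---
A recording from a neural circuit covers a small part of it. Two recorded cells may be correlated because one drives the other, or because both are driven by cells that were not recorded. A method for inferring connections has to tell these cases apart.

For fully observed networks there is a mean field theory. Roudi and Hertz \cite{RH} expressed the couplings of an asymmetric kinetic Ising model through its equal-time and delayed correlations, in the naive and Thouless-Anderson-Palmer (TAP) approximations. M\'ezard and Sakellariou \cite{MS} extended the formula to strong coupling. Hidden spins have been treated by approximate likelihood methods, which work numerically when the hidden part is not too large \cite{DR,TH,BHTR}. Dunn and Battistin \cite{DB} split the error caused by a hidden majority into a rescaling, which they corrected, and a common-input term, which they could not. The latter gives a finite relative error even with unlimited data.

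Here we remove the common-input term and determine how much data this takes. The model is that of \cite{RH}. Given the state $s(r)$ of $N$ spins at time $r$, the spins at time $r+1$ are independent, and $s_k(r+1)=\sigma=\pm1$ has probability
\begin{equation}
\pi(\sigma|\theta_k(r))=\frac{1+\sigma\tanh\theta_k(r)}{2},\qquad \theta_k(r)=h_k(r)+\sum_lJ_{kl}s_l(r).
\label{model}
\end{equation}
The $J_{kl}$ are independent centered Gaussians of variance $g^2/N$, with $g>0$ fixed. The fields are nonrandom and unknown, and $|h_k(r)|\le H$. We give a closed-form learning rule that uses only $n$ recorded spins. We prove that it is asymptotically exact even when $n/N\to0$, in repeated trials at any $g$ and in a stationary run at $g\le1/3$. For repeated trials in a field, with $n$ up to a small power of $N$, we prove that its data requirement $N^2/n$ is optimal.

\medskip
{\bf Learning rules with hidden spins.}---
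The recorded spins form a uniformly random set of size $n$, and $(i,j)$ is a uniformly random ordered pair of distinct recorded spins. We consider two experiments.

(T) {\em Repeated trials.} We fix $t\ge2$ and run the same network $R$ times independently, with the same fields. Each trial starts from independent spins $s_k(1)$ of mean $\tanh h_k(0)$, which we express by setting $s(0)=0$. The recording covers times $2,\dots,t+1$. Time $1$ is excluded because independent spins have no common input to remove. A sample is the pair of frames $t,t+1$ of one trial.

(S) {\em One stationary run.} The fields are constant in time. The samples are the $R$ pairs of consecutive frames in one stationary trajectory, and we again call the two times $t,t+1$.

Brackets $\av{\cdots}$, variances, covariances and joint cumulants $\kappa$ refer to the dynamics at fixed $\sf J$. Let $m_k(r)=\av{s_k(r)}$ and $C_{kl}(r,r')=\Cov(s_k(r),s_l(r'))$, and abbreviate $C_{jk}=C_{jk}(t,t)$ and $D_{ij}=C_{ij}(t+1,t)$.

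From the recorded spins other than $i,j$, draw three disjoint random groups $O_0,O_1,O_2$ of size $n'=\lfloor(n-2)/3\rfloor$. Define three {\em probes} of the input to spin $j$, and cumulants built on them, by
\begin{equation}
u_b=\frac{\sum_{k\in O_b}C_{jk}s_k(t)}{\sum_{k\in O_b}C_{jk}^2},\qquad
\Lambda_p(Y)=\kappa\big(Y,s_j(t),u_1,\dots,u_p\big).
\label{probes}
\end{equation}
For $p=1$ or $2$ the learning rule is
\begin{equation}
\hat J_{ij}=\frac1{a_i}\,
\frac{\Lambda_p(u_0)\,D_{ij}-\Lambda_p(s_i(t+1))}{\Lambda_p(u_0)\,(1-m_j(t)^2)-\Lambda_p(s_j(t))}.
\label{rule}
\end{equation}
Here $a_i$ is the gain of \cite{MS}. With $Z$ a standard Gaussian,
\begin{equation}
f_\Delta(\mu)={\mathbb E}\tanh(\mu+\sqrt\Delta Z),\qquad
a_i=f_\Delta'\big(f_\Delta^{-1}(m_i(t+1))\big),\qquad
\Delta=g^2\,\overline{1-m_k(t)^2},
\label{gain}
\end{equation}
where the overline averages over recorded spins. The weights $C_{jk}$ are estimated from the first third of the samples. All other means and cumulants are replaced by their empirical values in the last third. The rule does not use $N$ or the fields, and it uses $g$ only in the row factor $a_i$.

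\medskip
{\bf Theorem 1.} {\em Consider (T) with any $g>0$, or (S) with $g\le1/3$. Suppose that either
\begin{itemize}
\item $p=1$ and $\liminf_N N^{-1}\sum_kh_k(t-2)^2>0$, or
\item $p=2$ and all fields vanish.
\end{itemize}
If $N\to\infty$, $n\to\infty$ and $R\,n^p/N^{p+1}\to\infty$, then $\sqrt N(\hat J_{ij}-J_{ij})\to0$ in probability.}

\medskip
{\bf Theorem 2.} {\em Consider (T) with any $g>0$ and any bounded fields, and fix $A>0$. There are $c,\epsilon>0$ with the following property. If $2\le n\le N^c$, $R\le AN^2/n$ and $N$ is large, then every estimator $\tilde J_{ij}$ based on the whole recording satisfies
\[
\Pr\big(\sqrt N|\tilde J_{ij}-J_{ij}|\ge\epsilon/2\big)\ge1/3 .
\]
This holds even if the estimator is given $g$, the fields, and all rows of $\sf J$ except row $i$.}

\medskip
The probabilities are over the couplings, the choice of spins and the data. Since couplings are of order $N^{-1/2}$, Theorem 1 says that all but a vanishing fraction of those among the recorded spins are found with vanishing relative error. For repeated trials in a field, with $n\to\infty$ and $n\le N^c$, this is possible {\em if and only if} $Rn/N^2\to\infty$. Full observation needs $R\gg N$ \cite{RH}, so the hidden spins cost a factor $N/n$.

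The rule rests on the relation
\begin{equation}
\Lambda_q(s_i(t+1))\simeq a_iJ_{ij}\,\Lambda_q(s_j(t))+\Gamma_{ij}\,\Lambda_q(u_0),\qquad q=0,1,2,
\label{idea}
\end{equation}
in which the common-input term $\Gamma_{ij}$ does not depend on $q$. The case $q=0$ reads $D_{ij}\simeq a_iJ_{ij}(1-m_j^2)+\Gamma_{ij}$, one equation in two unknowns. A direct connection contributes in proportion to the variance of spin $j$, and common input in proportion to its gain. These two respond differently to the fluctuations of input that the probes detect, so $q=p$ supplies a second equation. The ratio of gain to variance is the TAP factor $1-F_j$ of \cite{RH}, continued to all $g$. In naive mean field theory it equals one and \eqref{rule} degenerates to $0/0$.

\medskip
{\bf Derivation of the inversion.}---
We treat (T) first. The letter $K$ denotes constants depending on $g,H,t$. The Euclidean norm of a vector, matrix or tensor is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\|F\|_q=\av{|F|^q}^{1/q}$. For functions of the couplings, $O(\cdot)$ is a bound in root mean square, while $O_P$ and $o_P$ are bounds in probability. We put $\xi_k(r+1)=s_k(r+1)-\tanh\theta_k(r)$; these are orthogonal martingale differences. The Efron-Stein, Gaussian Poincar\'e and Gaussian concentration inequalities are used in their standard forms \cite{BLM}.

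\smallskip
{\em Fluctuation bounds.} Fix a small $\epsilon_0>0$. Let $\cG$ be the convex set of matrices with operator norm at most $2g+\epsilon_0$, row and column norms at most $g+\epsilon_0$, and entries at most $\epsilon_0$ in modulus. Its complement has probability exponentially small in $N$, and can be ignored in all the estimates below. Let $\partial_{k,r}F$ be half the change of $F$ when $s_k(r)$ is flipped.

\medskip
{\bf Lemma 1.} {\em Let ${\sf J}\in\cG$, and let $F,Y$ be functions of the path up to time $t+1$.

(i) $\Var F\le K\sum_{k,r}\av{\sech^2\theta_k(r-1)\,(\partial_{k,r}F)^2}$.

(ii) $\sum\kappa(Y,s_{e_1},\dots,s_{e_q})^2\le(Kq)^{2q}\,\Var Y$, the sum running over all $q$-tuples of space-time points.

(iii) If $\sum_{k,r}(\partial_{k,r}F)^2\le1$ everywhere, each central moment of $F$ is bounded independently of $N$.

(iv) If $g\le1/3$, the constants do not depend on $t$, and there is $\rho<1$ such that $\Var\av{F|s(t-l)}\le K\rho^{2l}\Var F$ whenever $F$ depends only on $s(t),s(t+1)$. The laws reached in $l$ steps from any two states are within $N\rho^l$ in total variation.

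The lemma remains true if a different matrix from $\cG$ is used at each step.}

\smallskip
{\em Proof.} Let $P$ be one transition, from a state $x$ with local fields $\theta_l$. Flipping $x_k$ multiplies the law of the next state by
\[
L_k=\prod_l(1+\psi_{lk}\,\xi_l\cosh\theta_l),\qquad
\psi_{lk}=\frac{\sinh d_{lk}}{\cosh(\theta_l+d_{lk})},\qquad d_{lk}=-2x_kJ_{lk}.
\]
The variables $\xi_l\cosh\theta_l$ are independent and standardized. Hence the Gram matrix of the $L_k-1$ is at most $\sum_{q\ge1}(\psi^T\psi)^{\circ q}/q!$ as a quadratic form, where $\circ q$ is the entrywise power. By Schur's inequality, the norm of this power is at most $\|\psi\|^2(\max_k\sum_l\psi_{lk}^2)^{q-1}$, and the maximum is at most $4g^2+O(\epsilon_0)$. Also $|\psi_{lk}-d_{lk}\sech\theta_l|\le(2+O(\epsilon_0))J_{lk}^2$, so $\|\psi\|\le4g+2g^2+O(\epsilon_0)$. It follows that
\begin{equation}
\sum_k(\partial_kPF)^2(x)\le\rho^2\,\Var_{P(x,\cdot)}F,\qquad
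\rho^2=(1+g/2)^2(e^{4g^2}-1)+O(\epsilon_0),
\label{onestep}
\end{equation}
and that each $L_k$ has bounded second moment. For $g\le1/3$ and small $\epsilon_0$ we have $\rho^2<0.8$.

Let $F_r$ be the conditional mean of $F$ given the path up to time $r$, and $V_r=\|F_r-F_{r-1}\|_2$. By Efron-Stein, $V_r^2\le\sum_k\av{\sech^2\theta_k(r-1)(\partial_{k,r}F_r)^2}$. Flipping $s_k(r)$ changes $F_r$ through the law of $s(r+1)$, which is controlled by \eqref{onestep}. It also changes the argument of $F$, which contributes the conditional mean of $L_k\partial_{k,r}F$. Therefore
\[
V_r\le\rho V_{r+1}+K\Big(\sum_k\av{\sech^2\theta_k(r-1)(\partial_{k,r}F)^2}\Big)^{1/2}.
\]
Since $\Var F=\sum_rV_r^2$, this proves (i), uniformly in $t$ if $\rho<1$. Applying (i) to successive powers of $F-\av F$ gives (iii). Alternating \eqref{onestep} with Efron-Stein gives $\sum_k(\partial_kP^lF)^2\le\rho^{2l}P^{l-1}(PF^2-(PF)^2)$. Together with (i), this gives (iv).

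For (ii), define Wick polynomials by $e^{\lambda\cdot s}/\av{e^{\lambda\cdot s}}=\sum_q\lambda^{\otimes q}\cdot{:}s^{\otimes q}{:}/q!$, where $s$ is the whole path. For $q\ge1$ they are centered, and $\av{Y{:}s^{\otimes q}{:}}$ is the cumulant tensor in (ii). Let $K_q$ be the supremum of $\|B\cdot{:}s^{\otimes q}{:}\|_2$ over symmetric tensors with $|B|=1$. By Taylor's formula, flipping $s_e$ changes this polynomial by
\[
\sum_{a=1}^q\binom qa(-2s_e)^a\,B_{e\dots e}\cdot{:}s^{\otimes(q-a)}{:},
\]
where $a$ indices of $B$ are set to $e$. So (i) gives $K_q\le K\sum_a2^a\binom qaK_{q-a}$, whence $K_q\le K^qq!$. Duality gives (ii). $\square$

\medskip
In particular $\|{\sf C}(r,r')\|\le K$.

\smallskip
{\em Cavity expansion.} Fix any two spins $i\ne j$ and delete them. We call the remaining network the bath, and write $\av{\cdots}_0$, $m^0$ and ${\sf C}^0$ for its averages. It is a network of the same kind; the factor $(N-2)/N$ in $g^2$ affects no constant. Let $x_r$ be the bath state at time $r$ minus $m^0(r)$. For $a\in\{i,j\}$, let $J_a$ be row $a$ of $\sf J$ restricted to the bath, and put
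\[
\mu_a(r)=h_a(r)+J_a\cdot m^0(r),\qquad z_{a,r}=J_a\cdot x_r .
\]
Write ${\sf D}_q={\sf C}(q,q-1)$, and $({\sf A},{\sf B})=N^{-1}\sum_{kl}A_{kl}B_{kl}$. We sometimes add one further variable $z_*=({\sf D}^0_qJ_j)\cdot x_r$, for a chosen pair $q,r\le t$.

Each of these variables has the form $z_\alpha=J\cdot y_\alpha$, where $J=(J_i,J_j)$ and $y_\alpha$ is the image of the centered bath path under a matrix of bounded norm. Put $\hat\Sigma_{\alpha\beta}=g^2y_\alpha\cdot y_\beta/N$ and $\Sigma=\av{\hat\Sigma}_0$. Thus
\begin{equation}
\Sigma_{(a,r),(a,r')}=g^2({\sf I},{\sf C}^0(r,r')),\qquad
\Sigma_{*,(j,r')}=g^2({\sf D}^0_q,{\sf C}^0(r,r')),
\label{Sigma}
\end{equation}
and the entries linking $i$ to $j$ vanish. Let $E_\Sigma$ average over a centered Gaussian vector $z$ of covariance $\Sigma$. The next lemma is a second-order version of the principle that random projections are Gaussian \cite{DF}.

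\medskip
{\bf Lemma 2.} {\em Let $\ell$ be a function of the bath path, independent of $J$, with $\av{\ell^4}_0\le1$. Let $\Phi$ and all its derivatives obey fixed polynomial bounds; subject to these, $\Phi$ may depend on the couplings. Then}
\begin{equation}
\begin{split}
\av{\ell\Phi(z)}_0={}&\av\ell_0E_\Sigma\Phi+\sum_\alpha\av{\ell z_\alpha}_0E_\Sigma\partial_\alpha\Phi\\
&+\tfrac12\sum_{\alpha\beta}\big[\av\ell_0(\av{z_\alpha z_\beta}_0-\Sigma_{\alpha\beta})+\Cov_0(\ell,\hat\Sigma_{\alpha\beta})\big]E_\Sigma\partial_\alpha\partial_\beta\Phi+O(1/N).
\end{split}
\label{proj}
\end{equation}

{\em Proof.} Fourier transforming $\Phi\prod_\alpha\sech z_\alpha$ writes $\Phi$ as a superposition of functions $e^{k\cdot z}$ with ${\rm Re}\,k_\alpha=\pm1$. The weights are bounded by a fixed rapidly decreasing function. So it suffices to treat a fixed exponential, with errors polynomial in $|k|$.

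Put $y=\sum k_\alpha y_\alpha$, $v=g^2y\cdot y/N$ and $b=\ell e^{v/2}$; note that ${\rm Re}\,v\le K$. Let primes denote an independent copy of the bath path, and put $\omega=g^2y\cdot\bar y'/N$. By Lemma 1(iii), $v-\av v_0$ and $\omega$ are of order $N^{-1/2}$ in all moments. Expand $\av{\ell e^{J\cdot y}}_0$ in Hermite polynomials of $J$. The term of degree $q$ has coefficient tensor $\av{by^{\otimes q}}_0/q!$ and mean square
\[
(g^2/N)^q\,|\av{by^{\otimes q}}_0|^2/q!=\av{b\bar b'\omega^q}_0/q! .
\]
Since $|bb'|e^{|\omega|}\le K|\ell\ell'|$, the terms with $q\ge4$ have total mean square $O(N^{-2})$.

For the lower terms, expand $y^{\otimes q}$ in Wick polynomials and use Lemma 1(ii). The second and third cumulant tensors of $y$ have norm $O(\sqrt N)$. So $|\av{by^{\otimes3}}_0|=O(\sqrt N)$, and the term $q=3$ is $O(1/N)$. With $b_0=e^{\av v_0/2}$, the remaining coefficients are
\begin{align*}
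\av{b\,y\otimes y}_0&=b_0\av\ell_0\av{y\otimes y}_0+O(1),\\
\av{by}_0&=b_0\av{\ell y}_0+O(N^{-1/2}),\\
\av b_0&=b_0[\av\ell_0+\tfrac12\Cov_0(\ell,v)]+O(1/N).
\end{align*}
These give \eqref{proj}. $\square$

\medskip
We now restore the two spins. For prescribed paths $\tau=(\tau_i,\tau_j)$, let $\ell_\tau$ be the likelihood ratio of the bath path when each bath spin $k$ receives the extra field $J_{ki}\tau_i(r)+J_{kj}\tau_j(r)$. By \eqref{model}, exactly,
\begin{equation}
\av F=\sum_\tau\Big\langle\ell_\tau F\prod_{a,r}\pi\big(\tau_a(r+1)\,\big|\,\mu_a(r)+z_{a,r}+J_{ai}\tau_i(r)+J_{aj}\tau_j(r)\big)\Big\rangle_0 .
\label{exact}
\end{equation}
The function $\ell_\tau$ does not involve rows $i,j$. It satisfies $\av{\ell_\tau}_0=1$ and $\av{\ell_\tau^q}_0\le\exp[Kq^2\sum_k(J_{ki}^2+J_{kj}^2)]$, and the right side has bounded moments. By Lemma 1(ii), both $\av{\ell_\tau x_r}_0$ and $\av{x_r}$ have norm $O(1)$.

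The term $\Cov_0(\ell_\tau,\hat\Sigma_{\alpha\beta})$ in \eqref{proj} is $O(1/N)$. To see this, regard it as a function of the entries $J_{ki},J_{kj}$, vanishing when they do. The first and second derivatives of $\ell_\tau$ in $J_{ka}$, divided by $\ell_\tau$, are sums of the innovations $\xi_k(r)$ of the driven bath. The coefficients are constant for the first derivative. For the second they are bounded and predictable, because $\xi^2-\sech^2\theta=-2\xi\tanh\theta$. Since $\hat\Sigma-\Sigma$ is of order $N^{-1/2}$, orthogonality shows that the gradient is $O(N^{-1/2})$ and the Laplacian is $O(1)$. The entries have variance $g^2/N$. So the Gaussian Poincar\'e inequality bounds the standard deviation by $K/N$, and the heat equation does the same for the mean.

Let $\Sigma^0$ be obtained from $\Sigma$ by deleting all off-diagonal entries, except the one linking $z_*=({\sf D}_q^0J_j)\cdot x_r$ to $z_{j,r-1}$. Define a {\em reference law} $\cE$ as follows. The vector $z$ is Gaussian with covariance $\Sigma^0$. Given $z$, the $\tau_a(r+1)$ are independent with laws $\pi(\cdot|\mu_a(r)+z_{a,r})$. We write
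\[
\Delta(r)=g^2({\sf I},{\sf C}^0(r,r)),\qquad
\bar m_a(r+1)=f_{\Delta(r)}(\mu_a(r)),\qquad a_a(r)=f'_{\Delta(r)}(\mu_a(r)).
\]
Let $F$ depend on $\tau$, polynomially on $z_*$, and on the fields $\theta_a(r)$ through bounded functions with bounded derivatives. Let $\Phi_\tau(z)$ be $F\prod\pi$ evaluated at $\theta_a(r)=\mu_a(r)+z_{a,r}$. Suppose that $\Sigma-\Sigma^0$ is of order $N^{-1/2}$ in all moments, as Lemma 3 will show. Then \eqref{proj}, \eqref{exact} and Taylor expansion in the mean and covariance of $z$ give
\begin{equation}
\av F=\cE F+\tfrac12\sum_{\alpha\beta}\big(\av{z_\alpha z_\beta}_0-\Sigma^0_{\alpha\beta}\big)\cE\,\partial_\alpha\partial_\beta\sum_\tau\Phi_\tau
+\sum_{\tau,\alpha}\eta_\alpha(\tau)\,\cE\,\partial_\alpha\Phi_\tau+O(1/N).
\label{master}
\end{equation}
Here $\eta_*=\av{\ell_\tau z_*}_0$ and $\eta_{a,r}=J_{ai}\tau_i(r)+J_{aj}\tau_j(r)+J_a\cdot\av{\ell_\tau x_r}_0$. By causality, $\av{\ell_\tau x_r}_0$ depends on $\tau$ only before time $r$. The coefficients in both sums are of order $N^{-1/2}$ in all moments, so
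\begin{equation}
\av F=\cE F+O(N^{-1/2}).
\label{leading}
\end{equation}
For bounded $F$, \eqref{leading} also holds in fourth moment, since the remainder in \eqref{master} can then be truncated at a constant.

Let $\Psi$ be a function of $s_j(r'+1)$ with $r'\le r$. If $r'+1=r=t$, it may also be a polynomial in $z_*=({\sf D}^0_tJ_j)\cdot x_t$. Put $\psi(z)=\cE[\Psi|z]$. Then
\begin{equation}
\Cov(s_i(r+1),\Psi)=a_i(r)\Big\{\sum_\beta\av{z_{i,r}z_\beta}_0\,\cE\partial_\beta\psi+\cE[\eta_{i,r}(\Psi-\cE\Psi)]\Big\}+O(1/N),
\label{cov}
\end{equation}
with $O_P$ in place of $O$ if $\Psi$ is unbounded. Indeed, stop the paths at time $r+1$ and apply \eqref{master} to $F=(s_i(r+1)-\bar m_i(r+1))(\Psi-\cE\Psi)$. The function $\sum_\tau\Phi_\tau$ is a product of two independent centered factors, so only the mixed second derivatives survive. No $\eta_\alpha$ involves $\tau_i(r+1)$, so only $\alpha=(i,r)$ survives in the last sum. By \eqref{leading}, the product of the means of the two factors is $O(1/N)$.

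Taking $\Psi=s_j(r'+1)$, and exchanging $i$ and $j$ when $r'>r$, we obtain
\begin{equation}
C_{ij}(r+1,r'+1)=a_i(r)a_j(r')\,J_i\cdot{\sf C}^0(r,r')J_j+X+O(1/N).
\label{pair}
\end{equation}
If $r'=r-1$, then $X=a_i(r)(1-\bar m_j(r)^2)J_{ij}$. In all other cases $X=O(N^{-1/2})$ does not involve $J_{ij}$, and it depends on at least one of $J_i,J_j$ only through the $\mu$'s.

\medskip
{\bf Lemma 3.} {\em In all moments, $({\sf I},{\sf C}(r,r'))=O(N^{-1/2})$ if $r\ne r'$, and $({\sf D}_q,{\sf C}(r,r'))=O(N^{-1/2})$ if $r-r'\ne1$. With probability tending to one, the smallest eigenvalue of the Gram matrix $({\sf D}_q,{\sf D}_r)_{2\le q,r\le t}$ exceeds a positive constant, and $({\sf D}_t,{\sf D}_t)$ exceeds a positive constant independent of $t$.}

\smallskip
{\em Proof.} The derivative of a cumulant in the direction $\delta{\sf J}$ is its joint cumulant with the score $\sum_r\xi(r+1)\cdot\delta{\sf J}s(r)$, whose variance is at most $KN|\delta{\sf J}|^2$. By Lemma 1(ii), the inner products in the statement, and also $|m(r)|^2/N$, are $K$-Lipschitz on $\cG$. By Gaussian concentration they are within $O(N^{-1/2})$ of their expectations in all moments. It remains to estimate the expectations.

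The leading term of \eqref{proj}, inserted in \eqref{exact}, gives
\[
|C_{jj}(r+1,r'+1)|\le g^2|({\sf I},{\sf C}^0(r,r'))|+O(N^{-1/2})\qquad(r\ne r').
\]
Since ${\sf C}(r,0)=0$, the first claim follows by induction. By \eqref{Sigma}, this justifies \eqref{master}--\eqref{pair} when $z_*$ is absent.

For the second claim we use induction on $q$, starting from ${\sf D}_1=0$. In $({\sf D}_{q+1},{\sf C}(r+1,r'+1))$ the diagonal entries contribute $O(N^{-1/2})$. For an off-diagonal entry use \eqref{pair}. Let $\Pi$ project onto the orthogonal complement of the vectors $m^0(\cdot)$. Replacing $J_a$ by $\Pi J_a$ in the bilinear forms costs $O(1/N)$. The variables $\Pi J_i$, $\Pi J_j$ and $J_{ij}$ are centered and independent of each other and of the $\mu$'s. So only the product of the two bilinear forms has nonzero mean, and
\[
N\big|{\mathbb E}\,C_{ij}(q+1,q)\,C_{ij}(r+1,r'+1)\big|\le g^4\,{\mathbb E}|({\sf D}^0_q,{\sf C}^0(r,r'))|+O(N^{-1/2}).
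\]
Averaging over pairs proves the second claim. This justifies \eqref{master}--\eqref{cov} with $z_*$.

For a unit vector $(\gamma_2,\dots,\gamma_t)$, the same calculation bounds $N^{-1}{\mathbb E}|\sum\gamma_q{\sf D}_q|^2$ below, up to $o(1)$, by the average over pairs of
\[
\frac{g^4}N\,{\mathbb E}\Big|\sum_{q\ge3}\gamma_q\,a_i(q-1)a_j(q-2){\sf D}^0_{q-1}\Big|^2
+g^2\,{\mathbb E}\Big(\sum_{q\ge2}\gamma_q\,a_i(q-1)(1-\bar m_j(q-1)^2)\Big)^2 .
\]
Given the bath, each $\mu_a(r)$ is Gaussian with mean at most $H$ in modulus and variance at most $g^2$, and $\Delta(r)\le g^2$. Hence the factors $a$ and $1-\bar m^2$ are bounded away from zero in probability, uniformly in time. By induction on $t$, the first term is at least a constant times $\sum_{q\ge3}\gamma_q^2$. When that sum is small, the second term is bounded below. This proves the eigenvalue bound. The second term alone bounds $({\sf D}_t,{\sf D}_t)$. $\square$

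\medskip
{\em The inversion identity.} We first prove \eqref{idea} for an ideal probe that uses the whole bath. Let $w=(C_{jk})_{k\ne i,j}$ and $U=\sum_kw_ks_k(t)/|w|^2$. Write $\Lambda^U_q$ for the cumulants \eqref{probes} with every probe replaced by $U$. Abbreviate $\mu=\mu_j(t-1)$, $f=f_{\Delta(t-1)}$ and $a_j=f'(\mu)$. We claim that
\begin{equation}
|w-a_j{\sf D}^0_tJ_j|=O_P(N^{-1/2}).
\label{weights}
\end{equation}
Use \eqref{exact} for $\av{(s_j(t)-\bar m_j(t))x_{t,k}}$, and apply Lemma 2 with $\ell=\ell_\tau x_{t,k}$ for each $k$. The remainders form a vector of norm $O(N^{-1/2})$. By Lemma 1(ii), so do the terms with second derivatives. Up to the same error, the terms without derivatives give $\cE[(\tau_j(t)-\bar m_j(t))\av{\ell_\tau x_t}_0]$, which is zero by causality. In the first-derivative terms $\ell_\tau$ can be dropped at the same cost, since $|\av{(\ell_\tau-1)x_t\otimes y_\alpha}_0|=O(1)$. The sum over $\tau$ then leaves $a_j\av{x_tz_{j,t-1}}_0=a_j{\sf D}_t^0J_j$. The product of means is $O_P(N^{-1/2})$ in norm, and \eqref{weights} follows.

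The cumulants we need are contractions of the following tensors, indexed by bath spins $k_b$ at time $t$:
\begin{equation}
\sqrt N\kappa(s_i(t+1),s_j(t),s_{k_1},\dots,s_{k_q}),\quad
\kappa(s_j(t),s_j(t),s_{k_1},\dots,s_{k_q}),\quad
\kappa(s_j(t),s_{k_0},\dots,s_{k_q}).
\label{tensors}
\end{equation}
By Lemma 1(ii), and since $i$ is random, all three have norm $O_P(1)$. Also $|{\sf D}_t^0J_j|^2=g^2({\sf D}_t^0,{\sf D}_t^0)+o_P(1)$, which is bounded below by Lemma 3. So in these contractions we may replace $U$ by $U'=z_*/[a_jg^2({\sf D}_t^0,{\sf D}_t^0)]$, at a cost $o_P(1)$. Under $\cE$, the covariance of $U'$ with $z_{j,t-1}$ is $1/a_j$.

Now $\kappa(Y,s_j(t),U',\dots,U')$ is the covariance of $Y$ with the Wick product ${:}s_j(t)U'^q{:}$. By \eqref{leading}, the coefficients of this polynomial are within $o_P(1)$ of their values under $\cE$. By \eqref{cov}, each monomial has covariance $O_P(N^{-1/2})$ with $s_i(t+1)$. We may therefore use the Wick product of $\cE$, which is the $q$th derivative at $\lambda=0$ of
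\[
\Psi_\lambda=\big[s_j(t)-f(\mu+\lambda/a_j)\big]\,e^{\lambda U'}/\cE e^{\lambda U'}.
\]
The exponential factor shifts the mean of $z_{j,t-1}$ by $\lambda/a_j$. With $f$ and $f'$ evaluated at $\mu+\lambda/a_j$, this gives
\[
\cE[s_j(t)\Psi_\lambda]=1-f^2,\qquad \cE[U'\Psi_\lambda]=f'/a_j,\qquad
\cE\,\partial_{j,t-1}\psi_\lambda=f',\qquad \cE\,\partial_*\psi_\lambda=0 .
\]
The only part of $\eta_{i,t}$ that is correlated with $\Psi_\lambda$ under $\cE$ is $J_{ij}\tau_j(t)$. Thus \eqref{leading} and \eqref{cov} give, for $q=0,1,2$,
\begin{subequations}
\begin{align}
\Lambda^U_q(s_j(t))&=a_j^{-q}(1-f^2)^{(q)}(\mu)+o_P(1),\qquad
\Lambda^U_q(U)=a_j^{-q-1}f^{(q+1)}(\mu)+o_P(1),\label{ida}\\
\Lambda^U_q(s_i(t+1))&=a_i(t)J_{ij}\Lambda^U_q(s_j(t))+\Gamma_{ij}\Lambda^U_q(U)+o_P(N^{-1/2}),\label{idb}
\end{align}
\end{subequations}
where $\Gamma_{ij}=a_i(t)a_j\,J_i\cdot{\sf D}^0_tJ_j$.

Let $a_i^*$ be the gain \eqref{gain} with the overline taken over all $N$ spins. By \eqref{leading} and $|\av{x_t}|=O(1)$, we have $a_i^*=a_i(t)+o_P(1)$. Eliminating $\Gamma_{ij}$ between $q=0$ and $q=p$ yields
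\begin{equation}
\Lambda_p^U(U)D_{ij}-\Lambda_p^U(s_i(t+1))=a_i^*J_{ij}\,\Omega_p+o_P(N^{-1/2}),
\label{population}
\end{equation}
with $\Omega_p=\Lambda_p^U(U)(1-m_j(t)^2)-\Lambda_p^U(s_j(t))$.

\smallskip
{\em The denominator.} Let $\Theta={\rm artanh}f$, so that $\Theta'=f'/(1-f^2)$ is the ratio of gain to variance. In zero field $\mu=0$ by symmetry. In the two cases of Theorem 1, \eqref{ida} gives
\[
\Omega_1=\frac{(1-f^2)^2}{f'^2}\,\Theta''(\mu)+o_P(1),\qquad
\Omega_2=\frac{\Theta'''(0)}{f'(0)^3}+o_P(1).
\]
Put $G(x)=\log{\mathbb E}\,\sech(x+\sqrt\Delta Z)$, with $\Delta=\Delta(t-1)$. From $1\pm\tanh\theta=e^{\pm\theta}\sech\theta$ we get
\[
\Theta(\mu)=\mu+\tfrac12[G(\mu+\Delta)-G(\mu-\Delta)].
\]
The sign of $G'''$ follows from a parabolic argument, in the spirit of \cite{EMN}. The odd function $V=G'''$ solves
\[
\partial_\Delta V=\tfrac12V''+G'V'+3G''V,\qquad V|_{\Delta=0}=2\,\sech^2x\tanh x .
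\]
All derivatives of $G$ are bounded, because each derivative of $\sech$ is bounded by a multiple of $\sech$. The strong maximum principle on the half-line gives $V>0$ for $x>0$. Hence, for every $\Delta>0$,
\[
\Theta''(\mu)=\tfrac12\int_{\mu-\Delta}^{\mu+\Delta}V(x)\,dx\ne0\quad(\mu\ne0),\qquad \Theta'''(0)=V(\Delta)>0 .
\]
The variance $\Delta(t-1)$ is bounded below, since $1-m_k(r+1)^2\ge\av{\sech^2\theta_k(r)}$ and $|\theta(r)|^2\le(H+\|{\sf J}\|)^2N$.

For $p=1$ we must also keep $\mu$ away from zero. We have $|\mu_k(t-2)|\ge|h_k(t-2)|$ with probability at least $1/2$. By \eqref{leading} and the hypothesis on the fields, ${\mathbb E}|m^0(t-1)|^2/N$ is bounded below. By concentration so is $|m^0(t-1)|^2/N$, with probability tending to one. On this event, given the bath, $\mu$ is Gaussian with variance bounded below.

We have now established \eqref{population} and the following two properties.

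(P1) The quantities $|w|$, $1/|w|$, $1/\Omega_p$ and $1/(1-m_i(t+1)^2)$ are $O_P(1)$.

(P2) For each $\zeta>0$ there is $K'$ such that, for large $N$ and with probability at least $1-\zeta$, the vector $w$ is within $\zeta$ of its truncation $w'$ at $\pm K'/\sqrt N$.

Property (P2) follows from \eqref{weights}, because the entries of ${\sf D}_t^0J_j$ are Gaussian with variance at most $K/N$. When $g\le1/3$, the bounds in (P1) and (P2), taken as $N\to\infty$, do not depend on $t$.

\medskip
{\bf Performance of the algorithm.}---
To prove Theorem 1 we pass from $U$ to the recorded probes, and then to empirical cumulants. We use only Lemma 1, \eqref{population}, (P1) and (P2).

Let $\phi=n'/(N-2)$, and let $\hat w$ be the estimated weights. A superscript $b$ denotes restriction to $O_b$. Let $T$ be one of the tensors \eqref{tensors}, of order $l\le3$, and number the groups it uses $1,\dots,l$. We claim that
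\begin{equation}
\phi^{-l}\,T(\hat w^1,\dots,\hat w^l)=T(w,\dots,w)+o_P(1),\qquad \phi^{-1}|\hat w^b|^2=|w|^2+o_P(1).
\label{subsample}
\end{equation}
Condition on ${\sf J},i,j$. The restriction of $T$ to $O_1\times\dots\times O_l$ has mean square norm at most $K\phi^l|T|^2$. The restriction of a fixed vector $e$ has mean square norm $\phi|e|^2$. Each empirical covariance has mean square error at most $K/R$, by independence in (T) and by Lemma 1(iv) in (S). So $|\hat w^b-w^b|^2=O_P(n/R)=o_P(\phi)$. By multilinearity and (P2), it suffices to prove \eqref{subsample} with both $\hat w$ and $w$ replaced by $w'$.

The first expression is then the average over $O_1\times\dots\times O_l$ of the kernel $(N-2)^lT_{k_1\dots k_l}\prod_bw'_{k_b}$. On uniformly chosen distinct indices this kernel has mean square at most $KK'^{2l}|T|^2$. Following Hoeffding, order each group at random. Our average is a conditional mean of the average over the $n'$ disjoint tuples of equally ranked spins. Two such tuples have correlation $O(1/N)$, so the variance is $O(1/n')$. The mean is $1+o(1)$ times the part of $T(w',\dots,w')$ with distinct indices. The remaining part is at most $K|T||w'|^{l-1}\max_k|w'_k|\to0$. The second relation in \eqref{subsample} is the law of large numbers for a bounded kernel. This proves \eqref{subsample}, and hence \eqref{population} holds with the recorded probes.

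Now condition on the first third of the samples. The last third is independent of it in (T), and within $o(1)$ of independent in total variation in (S). By \eqref{subsample}, each probe has a coefficient vector of norm $O_P(\sqrt{N/n})$. After centering and division by this norm, its moments are bounded by Lemma 1(iii). The empirical joint moments of these normalized variables and the spins have errors $O_P(R^{-1/2})$, and so do their cumulants. The errors in $D_{ij}$, $\Lambda_p(s_i(t+1))$ and $\Lambda_p(s_j(t))$ are therefore
\[
O_P\big((N/n)^{p/2}R^{-1/2}\big)=o_P(N^{-1/2}).
\]
The error in $\Lambda_p(u_0)$ is larger by a factor $\sqrt{N/n}$, and is still $o_P(1)$. In the numerator it multiplies $D_{ij}=O_P(N^{-1/2})$. Finally, the estimated gain is $a_i^*+o_P(1)$, since $n,R\to\infty$ and \eqref{gain} is continuous and positive for $|m_i|<1$. Dividing, with (P1), proves Theorem 1 for (T).

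\medskip
{\bf Stationary case.}---
Let $g\le1/3$ and let the fields be constant. At fixed $N$, the law of frames $t,t+1$ of a trial converges to the stationary law as $t\to\infty$. So Lemma 1 holds in the stationary state, and it remains to transfer \eqref{population}, (P1) and (P2).

Let $\kappa^{(t)}$ be the cumulant tensor of order $q\le4$ of frames $t,t+1$. In a trial that is one step longer, multiply $\sf J$ by $\lambda\in[0,1]$ in the step from time $1$ to time $2$. This interpolates between $\kappa^{(t)}$ and $\kappa^{(t+1)}$. The score is $S=\xi(2)\cdot{\sf J}s(1)$, of variance at most $KN$. For $|B|=1$, the derivative of $B\cdot\kappa$ is the covariance of $S$ with a Wick polynomial in the last two frames, whose variance is bounded. Lemma 1(iv) bounds this covariance by $K\rho^t\sqrt N$. Summing over waiting times,
\[
|\kappa^{(t)}-\kappa^{(\infty)}|\le K\rho^t\sqrt N,
\]
with $K$ independent of $t$.

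Average the square of this bound over $i$ and $j$. It shows that $m_i$, $m_j$, $\Delta$, $w$, $\sqrt ND_{ij}$ and the tensors \eqref{tensors} differ from their stationary values by $O_P(\rho^t)$, uniformly in $N$. After multiplication by $\sqrt N$, both sides of \eqref{population} are uniformly continuous functions of these quantities and of $\sqrt NJ_{ij}$, on sets where they and the quantities in (P1) are bounded. The bounds in (P1) and (P2) are uniform in $t$. Letting $N\to\infty$ and then $t\to\infty$ gives all three statements in the stationary state. The preceding section now completes the proof of Theorem 1. $\square$

\medskip
{\bf Minimal data length.}---
To prove Theorem 2 we change $J_{ij}$ and compensate by changing the other couplings onto spin $i$.

\smallskip
{\em The perturbation.} Let $\gamma_2,\dots,\gamma_t$ solve
\begin{equation}
g^2a_j(r-1)\sum_q\gamma_q({\sf D}^0_q,{\sf D}^0_r)=-(1-\bar m_j(r)^2),\qquad 2\le r\le t .
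\label{cancel}
\end{equation}
By Lemma 3, a unique solution exists with probability tending to one and is $O_P(1)$; otherwise put $\gamma=0$. Let $\beta$ be the bath vector minimizing $|\beta|^2+\sum_{r=1}^t(\beta\cdot m^0(r)+\bar m_j(r))^2$.

This minimum is $O_P(1/N)$. Indeed, let $\sf P$ be the orthogonal projection onto the span of $m(1),\dots,m(t)$. Its trace is at most $t$, so $\sum_kP_{jk}^2=P_{jj}=O_P(1/N)$ for random $j$. Also $m_j(r)=\sum_kP_{jk}m_k(r)$. The choice $\beta_k=-P_{jk}$ gives the bound, by \eqref{leading} and $|\av{x_r}|=O(1)$.

With $e_j$ the $j$th unit vector, set
\[
d=e_j+\Pi\sum_q\gamma_q{\sf D}_q^0J_j+\beta,\qquad \delta=\epsilon/\sqrt N,
\]
and let ${\sf J}'$ be $\sf J$ with $\delta d$ added to row $i$. Then $J'_{ij}=J_{ij}+\delta$, $|d|=O_P(1)$, and $d$ does not depend on row $i$. All bounds below are uniform in $\epsilon\le1$.

Up to a term whose moments are $O_P(N^{-1/2})$,
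\[
d\cdot s(r)=s_j(r)-\bar m_j(r)+\sum_q\gamma_q({\sf D}^0_qJ_j)\cdot x_r .
\]
Treat each term of the sum as a variable $z_*$. Under $\cE$, the right side has conditional mean zero given $\tau_j(2),\dots,\tau_j(t+1)$ and all variables of spin $i$. For $r=1$ this follows from independence. For $r\ge2$ the conditional mean is a centered function of the binary variable $\tau_j(r)$, and its covariance with $\tau_j(r)$ vanishes by \eqref{Sigma} and \eqref{cancel}.

Let $1+Y$ be the likelihood ratio of one full trial under ${\sf J}'$ relative to $\sf J$. Its logarithm is bounded by $2t\epsilon|d|$. It equals $\delta\sum_r\xi_i(r+1)\,d\cdot s(r)$ up to an error of at most $\delta^2\sum_r(d\cdot s(r))^2$. Hence Lemma 1(iii) and \eqref{leading} give
\begin{equation}
\|Y\|_4=O_P(\delta),\qquad \av{YF}=O_P(\delta N^{-1/2})
\label{blind}
\end{equation}
for every bounded function $F$ of the recorded values of spins $i$ and $j$.

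\smallskip
{\em The other recorded spins.} Let $\nu,\nu'$ be the laws of one recorded trial under ${\sf J},{\sf J}'$. Let $\nu_0$ be the product law with the same means as $\nu$. For a set $S$ of recorded space-time points, put $\chi_S=\prod_{e\in S}(s_e-m_e)/\sqrt{1-m_e^2}$, and let $b(S)$ be the number of spins other than $i,j$ that occur in $S$. We show that
\begin{equation}
\sum\frac{(\nu'-\nu)^2}{\nu_0}=\sum_S\av{Y\chi_S}^2=O_P(\delta^2n/N),
\label{parseval}
\end{equation}
the first equality being Parseval's. Put $W=N^c\ge n$. Exponents $K$ in powers $W^K$ depend only on $t$, and $c$ is chosen small compared with their reciprocals.

The terms with $b=0$ sum to $O_P(\delta^2/N)$ by \eqref{blind}.

For $b=1$, call a spin $k$ regular if $1-m_k(r)^2\ge1/W$ for $2\le r\le t+1$, and if for every set $S$ of its points at these times and every $(k,r)\in S$,
\[
|\av{\chi_S}|\le1,\qquad \av{\sech^2\theta_k(r-1)\,\chi^2_{S\setminus(k,r)}}\le2(1-m_k(r)^2).
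\]
Under $\cE$, different times are independent and $e^{-2|\mu_k|}/K\le a_k\le1-\bar m_k^2$. By \eqref{leading} and the Gaussian tails of $\mu_k$, a spin is irregular with probability at most $W^K/N$. So all recorded spins are regular with probability tending to one.

Fix a nonempty set of times, and let $S_k$ be the points of spin $k$ at those times. For sums over regular spins, Lemma 1(i) gives $\Var\sum_kv_k\chi_{S_k}\le K|v|^2$. By duality, for any set $S_0$ of recorded points of $i$ and $j$,
\[
\sum_{k\ {\rm regular}}\Cov(Y\chi_{S_0},\chi_{S_k})^2\le K\av{Y^2\chi_{S_0}^2}=O_P(\delta^2).
\]
Given ${\sf J},i,j$, each other spin is recorded with probability at most $n/N$. The products of means are controlled by \eqref{blind}. So the terms with $b=1$ sum to $O_P(\delta^2n/N)$.

For $b\ge2$, define three arrays indexed by nonempty sets of recorded points:
\[
M_S=\Big\langle\prod_{e\in S}(s_e-m_e)\Big\rangle,\qquad
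Q_S=\kappa\big((s_e-m_e)_{e\in S}\big),\qquad
Y_S=\kappa\big(Y,(s_e)_{e\in S}\big).
\]
For any such array let $[X]_V=\sum_SV^{|S|}X_S^2$. Since $\av Y=0$, the moment-cumulant formula gives
\[
\Big\langle Y\prod_{e\in S}(s_e-m_e)\Big\rangle=Y_S+(Y*M)_S,\qquad
(Y*M)_S=\sum_{\emptyset\ne S'\subsetneq S}Y_{S'}M_{S\setminus S'} .
\]
A set $S$ has $2^{|S|}$ subsets and at most $(tn)^{|S|}$ partitions. By Cauchy-Schwarz,
\[
[Y*M]_V\le[Y]_{2V}[M]_{2V},\qquad [M]_V\le\exp([Q]_{tnV})-1 .
\]

Take $V\le W^4$. A set involving $l$ spins has $q\le tl\le tW$ points, so the constant $V^q(Kq)^{2q}$ from Lemma 1(ii) is at most $W^{Kl}$. Any $l$ given spins are all recorded with probability at most $(n/N)^l$. Hence the sets with $l\ge2$ contribute at most $\sum_{l\ge2}NW^{Kl}(n/N)^l\le W^K/N$ to the mean of $[Q]_V$. Sets involving one spin have $Q_S=O(N^{-1/2})$ by \eqref{leading}. Thus $[Q]_V=O_P(W^K/N)$.

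The same count, given ${\sf J},i,j$, bounds the parts of $[Y]_V$ with $b=1$ and $b\ge2$ by $O_P(\delta^2W^K/N)$ and $O_P(\delta^2W^K/N^2)$ respectively. The part with $b=0$ is $O_P(\delta^2W^K/N)$ by \eqref{blind}. By regularity, normalizing $\chi_S$ costs at most a factor $W^{|S|}$ in the square. The terms of \eqref{parseval} with $b\ge2$ therefore sum to $O_P(\delta^2W^K/N^2)=o_P(\delta^2/N)$. This proves \eqref{parseval}.

We next replace $\nu_0$ by $\nu$ in the denominator. For independent bits whose atoms have probability at least $\lambda$, the hypercontractive inequality \cite[Ch.~10]{OD} implies $\|\sum X_S\chi_S\|_8^2\le\sum(7/\lambda)^{|S|}X_S^2$. With $\lambda=1/(4W)$, the squared $L^8(\nu_0)$ norm of $\nu/\nu_0-1$ is at most $[M]_{28W^2}=o_P(N^{-1/2})$. So the set $\{\nu<\nu_0/2\}$ has $\nu$-measure $o_P(N^{-2})$. Since $\nu'/\nu-1$ is the conditional mean of $Y$ given the recording,
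\[
\sum\frac{(\nu'-\nu)^2}{\nu}\le2\sum\frac{(\nu'-\nu)^2}{\nu_0}+\|Y\|_4^2\;\nu\{\nu<\nu_0/2\}^{1/2}=O_P(\epsilon^2n/N^2).
\]

\smallskip
{\em Conclusion of the proof.} We finish by Le Cam's two-point argument. By Pinsker's inequality, the laws of $R\le AN^2/n$ recorded trials under $\sf J$ and ${\sf J}'$ are within $O_P(\epsilon)$ in total variation. Given the other rows and the recorded labels, $d$ is fixed, so the laws of row $i$ in $\sf J$ and ${\sf J}'$ are within $\epsilon|d|/g=O_P(\epsilon)$. Choose $\epsilon$ so small that, for large $N$, the expectations of these two distances sum to at most $1/3$. Replacing $\sf J$ by ${\sf J}'$, and then the data of ${\sf J}'$ by those of $\sf J$, gives
\[
\Pr\big(|\tilde J_{ij}-J_{ij}|<\delta/2\big)\le\Pr\big(|\tilde J_{ij}-J_{ij}-\delta|<\delta/2\big)+1/3 .
\]
The two events are disjoint, so the first has probability at most $2/3$. $\square$

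\medskip
{\bf Discussion.}---
In the settings of Theorem 1, the common-input error found in \cite{DB} can be removed without modeling the hidden spins or knowing their number. The other recorded spins act as weak sensors of the input to the presynaptic one. Theorem 2 shows, for repeated trials with $n\le N^c$, that the resulting factor $N/n$ in data length cannot be avoided.

The closest earlier idea is Nykamp's \cite{Nykamp}. Within a weak-coupling expansion, he separated direct connections from common input through their different dependence on measured external variables. Here the network's own fluctuations take the place of those variables, and in repeated trials there is no restriction on the coupling strength. Related ideas in statistics use proxies for an unobserved confounder \cite{Miao}, or instruments built from heteroscedasticity \cite{Lewbel}. The Gaussian treatment of pairs of local fields that underlies \eqref{pair} goes back to \cite{MS}.

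Other work analyzes the distortion caused by hidden neurons \cite{Brinkman}, or removes it under different assumptions. Geiger {\em et al.} prove identifiability for linear dynamics with non-Gaussian noise and no more hidden than observed components \cite{Geiger}. Shotgun designs observe the whole network a part at a time \cite{Soudry}. In continuous time, direct connections can be picked out of high-frequency correlations \cite{WM}, which are not available under synchronous updating.

Our results are asymptotic in $N$, and we have not tested the rule at finite size. For a single stationary run, Theorem 1 is proved only for $g\le1/3$; this restriction enters only through Lemma 1(iv). Theorem 2 does not cover stationary runs or $n>N^c$, and in zero field it leaves a gap between $N^2/n$ and $N^3/n^2$. Apart from the row factor, the rule \eqref{rule} makes no reference to the form of the single-spin response. It would therefore be natural to try it on data from spiking networks such as the cortical model of \cite{RH}.

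\end{document}
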